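# Lower Bounds for Formulating and Separating Lifted TSP Inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract**

Carr showed that the class $C(k)$ of TSP inequalities lifted from $k$ nodes can be separated exactly by solving one linear program for each of $O(n^k)$ *backbones*. We show how little of this enumeration can be avoided. For every fixed $k\ge 100$ and all large $n$, every linear extended formulation of the relaxation defined by $C(k)$ has at least $n^{k-9\log_2k-36}$ inequalities, whereas $O(n^{k+3})$ suffice. This bound is unconditional.

The same construction reduces the minimum weight clique problem, for cliques of $k-O(\log k)$ nodes, to exact separation of $C(k)$. Under the Exponential Time Hypothesis, the exponent of any exact separation algorithm must therefore grow linearly in $k$. Under randomized Gap-ETH, no fixed-parameter algorithm approximates the size of a smallest violated backbone within a constant factor. These results concern $C(k)$ itself and not its superclasses.

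**Key words:** traveling salesman problem, separation, node lifting, extended formulation, lower bound.

## 1 Introduction

Let $K_n=(V,E)$ be a complete graph with edge costs. The symmetric *traveling salesman problem* (TSP) asks for a cheapest Hamilton cycle. Its *subtour relaxation* consists of the vectors $x\ge0$ satisfying the degree constraints $x(\delta(v))=2$ and the subtour elimination constraints $x(\delta(S))\ge2$. A cutting plane algorithm strengthens this relaxation by repeatedly solving a *separation problem*: find an inequality of a given class that the current point violates, or report that there is none.

Building on the node lifting of Naddef and Rinaldi [11], Carr [2, 3] solved this problem for a very large class. For $B\subseteq V$ with $|B|\ge3$, let $C(B)$ consist of all inequalities $cx\ge2$ such that

(i) $c$ satisfies the triangle inequality on $V$, and

(ii) every Hamilton cycle on $B$ costs at least 2 under $c$.

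These are the feasible solutions of the linear program (32) of [2]. The set $B$ is the *backbone*. It is *violated* by $x$ if some inequality of $C(B)$ is. Enlarging $B$ can only enlarge $C(B)$. Let $C(k)$ be the union of the classes $C(B)$ with $|B|\le k$, and let $Q(k,n)$ be the set of points of the subtour relaxation that satisfy $C(k)$.

Carr separates $C(k)$ by trying every backbone. Dualizing his linear program for each backbone also describes $Q(k,n)$ as the projection of a polyhedron with $O(n^{k+3})$ inequalities, for fixed $k$. Such a description is an *extended formulation*. He leaves open whether backbones can be chosen more cleverly.

We know of no earlier lower bound stated for this class. Finet and Drouin-Touchette [7] recently proved that separating comb inequalities is NP-hard. As they point out, such hardness need not pass to a larger class. Avis and Tiwary [1] obtain exponential bounds on formulations from combs with many teeth. Closest to our size bound is the work of Sinha [13] on matching relaxations with small odd sets. It involves lopsided unique disjointness, as does [10], and gives an exponent that is an unspecified constant times the size parameter.

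In this paper we determine the leading constant in the exponent for $Q(k,n)$, and we prove corresponding hardness results for separation.

(i) For fixed $k\ge100$, the smallest extended formulation of $Q(k,n)$ has size between $n^{k-O(\log k)}$ and $O(n^{k+3})$ (Theorem 8).

(ii) For fixed $k\ge100$, exact separation of $C(k)$ in time $O(n^\alpha)$, $\alpha\ge2$, solves minimum weight $h$-clique with polynomially bounded weights in time $O(n^{\alpha+4}\log n)$, where $h=k-O(\log k)$. This holds even if the point is known to lie in $Q(k-1,n)$ (Theorem 9).

(iii) Under randomized Gap-ETH, allowing backbones that are larger by a constant factor does not lead to a fixed-parameter algorithm (Theorem 10).

All three results use one construction. A small frame of backbone nodes forces a fractional point to carry a multicommodity flow along a line. Each further backbone node cuts the line in one place. For (i) and (ii), we arrange that the backbone is violated exactly when a prescribed function of the cut positions is negative.

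## 2 Backbones and Closed Walks

We identify a multigraph with its vector of edge multiplicities. A *$B$-walk* is a closed walk that visits every node of $B$. The following is a form of the known connection between node lifting and the graphical relaxation [11].

**Theorem 1** *A vector $x\ge0$ satisfies $C(B)$ if and only if it dominates a convex combination of $B$-walks.*

**Proof:** A $B$-walk can be shortcut to a Hamilton cycle on $B$, so it satisfies $C(B)$. The inequalities of $C(B)$ have nonnegative coefficients, which gives one direction.

The vectors dominating convex combinations of $B$-walks form a polyhedron. If $x$ is outside it, there is $c\ge0$ with $cx<2$ such that every $B$-walk costs at least 2. Replace $c$ by its shortest path distances. The result is an inequality of $C(B)$ that $x$ violates. □

## 3 Fractional Points from Flows

Fix an even number $r\ge2$. The *frame* has nodes $S_1,\dots,S_r$, $R_1,\dots,R_r$ and $T_1,\dots,T_{r+1}$.

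The *ring* is the cycle formed by all edges $S_mR_m$, the edges $S_mS_{m+1}$ for odd $m$, and the edges $R_mR_{m+1}$ for even $m$, with indices modulo $r$. The *rail* is the path $T_1T_2\cdots T_{r+1}$. For $1\le m\le r$, define
$$\rho_m=\text{ring}-S_mR_m,\qquad \tau_m=\text{rail}-T_mT_{m+1}+R_mT_{m+1},\qquad F_m=\rho_m+\tau_m .$$
Thus $F_m$ covers the frame by a path from $S_m$ to $T_{r+1}$ and a path from $T_m$ to $T_1$.

The remaining nodes are the inner nodes of the *line*, a path from $T_{r+1}$ on the left to $T_1$ on the right. The line passes through a sequence of *sites*. A site $p$ is an edge $p^-p^+$, with $p^-$ on the left. Consecutive sites $p,q$ are joined by a *link*, which is a path from $p^+$ to $q^-$ with at least one inner node. Inner nodes of links are *markers*.

The left node $o$ of the first site is adjacent to $T_{r+1}$, and the right node $o'$ of the last site is adjacent to $T_1$. The frame nodes together with $o,o'$ are the $3r+3$ *special* nodes. Every other node lies on exactly one link.

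For $m\le r$ and sites $p<q$, we use three further kinds of edges, called *arcs*:
$$(S_m\to p)=S_mp^+,\qquad (p\to q)=p^-q^+,\qquad (p\to T_m)=p^-T_m .$$
Think of the $S_m$ as placed at the left end of the line and of $T_1,\dots,T_r$ as placed at the right end. An arc *passes over* the line edges between its two ends. For a vector $y$ on the arcs, let $y[e]$ be its total on the arcs passing over $e$.

Call $y$ *balanced* if, for each $m$, its total $d_m$ leaving $S_m$ equals its total entering $T_m$. Put $|y|=\sum_m d_m$. A balanced vector that is conserved at every site is a *flow*; its entries may be negative. For balanced $y$, define the linear map
$$X(y)=\sum_m d_mF_m+y+\sum_{e\in\text{line}}(2|y|-y[e])\,e. \tag{1}$$

Let $y\ge0$ be a flow with $|y|=1$. In $X(y)$, the edge of a site has value one minus the flow through that site, and all other line edges have value 1. It follows that $X(y)$ is nonnegative and satisfies the degree constraints.

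Call a balanced $y$ *$B$-good* if $X(y)$ is a nonnegative combination of $B$-walks with total weight $|y|$. The $B$-good vectors form a convex cone. By Theorem 1, if $y\neq0$ is a nonnegative $B$-good flow, then $X(y)/|y|$ satisfies $C(B)$.

A *route* is a balanced set of arcs $y$ with $|y|=1$ and $y[e]\le2$ for every line edge $e$.

**Theorem 2** *If $y$ is a route, then $X(y)$ is a closed walk. It visits all special nodes, and all nodes of every link that exactly one arc of $y$ passes over.*

**Proof:** Direct the arcs and line edges of $X(y)$ from left to right. By (1), every position between consecutive line nodes is crossed exactly twice. These edges therefore split into two directed paths, which start at $S_m$ and $T_{r+1}$ and end at $T_m$ and $T_1$ in some order. The two paths of $F_m$ join them into one closed walk. The stated links and the two end edges of the line have multiplicity 1. □

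In particular, the *plain paths* $S_m\to p\to T_m$ and $S_m\to p\to q\to T_m$ are $B$-good for every $B$. Plain paths of large weight absorb small errors.

**Theorem 3** *Let $\mathcal P$ be a set of plain paths using $A$ arcs in all, and let $y_0$ be their sum. If $z$ is in the span of $\mathcal P$ and $\Lambda\ge A!\,\|z\|_\infty$, then $\Lambda y_0+z$ is $B$-good for every $B$.*

**Proof:** Express $z$ in a basis chosen from $\mathcal P$. The basis vectors are 0-1 vectors, so by Cramer's rule the coefficients have absolute value at most $A!\,\|z\|_\infty$. Hence $\Lambda y_0+z$ is a nonnegative combination of $\mathcal P$. □

For $m\ne m'$, define the *crossed pair*
$$U(m,m';p,q)=(S_m\to p\to T_{m'})+(S_{m'}\to q\to T_m).$$
This is a flow. We next show that it becomes good when suitable nodes are left out of the backbone.

**Theorem 4** *If no link between $p$ and $q$ meets $B$, then $U(m,m';p,q)$ is $B$-good. If $B$ omits a special node, then at least one of the following holds, where $a$ and $a'$ are the first and last sites.*

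*(a) For some $m,m'$ that are consecutive modulo $r$, every $U(m,m';p,q)$ is $B$-good.*

*(b) Every $U(r,1;a,q)$ with $q\ne a$ is $B$-good.*

*(c) Every $U(r,1;p,a')$ with $p\neq a'$ is $B$-good.*

**Proof:** For the first claim, apply Theorem 2 to the routes $\{S_m\to p,\ q\to T_m\}$ and $\{S_{m'}\to q,\ p\to T_{m'}\}$.

Now let the special node $v$ be omitted. We have
$$X(U(m,m';p,q))=F_m+F_{m'}+L(m,m',p)+L(m',m,q),$$
where $L(m,m',p)$ consists of the two paths $T_{r+1}\cdots p^-T_{m'}$ and $S_mp^+\cdots T_1$ along the line.

To obtain (a), it suffices to write $F_m+F_{m'}=F+F'$, where

- $F$ consists of walks from $S_m$ to $T_{r+1}$ and from $T_{m'}$ to $T_1$,
- $F'$ consists of walks from $S_{m'}$ to $T_{r+1}$ and from $T_m$ to $T_1$, and
- each of $F,F'$ covers the frame except possibly for $v$.

Then $F+L(m,m',p)$ and $F'+L(m',m,q)$ are $B$-walks.

If $v$ is $S_m$ or $R_m$, let $e$ be the ring edge from $v$ to a node of another index $m'$. One of $\rho_m-e$ and $\rho_{m'}+e$ is a walk from $S_m$ to $R_{m'}$, and the other is a walk from $S_{m'}$ to $R_m$. Add $\tau_{m'}$ to the former and $\tau_m$ to the latter.

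If $v=T_m$ with $2\le m\le r$, take $m'=m-1$, $F=F_m-T_{m-1}T_m$ and $F'=F_{m-1}+T_{m-1}T_m$.

If $v\in\{T_{r+1},o\}$, then $X(U(r,1;a,q))$ is the sum of two copies of the edge $T_{r+1}o$ and the cycles
$$S_r\,\rho_r\,R_r\,T_{r+1}T_r\cdots T_1\,o'\cdots a^+\,S_r,$$
$$o\cdots q^-\,T_r\cdots T_2\,R_1\,\rho_1\,S_1\,q^+\cdots o'\,T_1\,o .$$
The first cycle misses only $o$, and the second misses only $T_{r+1}$. Add the doubled edge to the cycle that contains $v$. This gives (b).

If $v\in\{o',T_1\}$, then $X(U(r,1;p,a'))$ is the sum of two copies of the edge $o'T_1$ and the cycles
$$T_{r+1}\,o\cdots p^-\,T_1\cdots T_r\,(a')^-\cdots p^+\,S_r\,\rho_r\,R_r\,T_{r+1},$$
$$T_{r+1}\,o\cdots o'\,S_1\,\rho_1\,R_1\,T_2\cdots T_{r+1}.$$
They miss only $o'$ and only $T_1$, respectively. The same step gives (c). □

We now turn to violated backbones. A *labeling* assigns a vector $\varphi(p)\in\mathbf R^r$ to each site. Put $D(u,v)=\max_m(v_m-u_m)$, and give the arcs the costs
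$$\sigma(S_m\to p)=\varphi_m(p),\qquad \sigma(p\to q)=D(\varphi(p),\varphi(q)),\qquad \sigma(p\to T_m)=-\varphi_m(p).$$
We extend $\sigma$ linearly. The links that meet $B$ divide the sites into intervals, which we call *cells*.

**Theorem 5** *Let $B$ consist of all special nodes and some markers, and let $\varphi$ be constant on cells. If $y\ge0$ is a flow with $|y|=1$ and $x=X(y)$ satisfies $C(B)$, then $\sigma(y)\ge0$.*

**Proof:** By Theorem 1, there is a random $B$-walk $W$, with finitely many outcomes, whose expectation is at most $x$. Each node of $B$ has degree at least 2 in $W$ and degree 2 in $x$. So its degree in $W$ is always 2, and every edge $e$ at such a node has expected multiplicity exactly $x_e$.

An edge with both ends in $B$ cannot be doubled, since it would form a component of $W$. If such an edge has value 1, it is therefore always used once. This applies to $T_{r+1}o$, to $o'T_1$, and to the ring edges other than the $S_mR_m$.

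The walk cannot contain the whole ring, and the expected number of missing ring edges is $\sum_m d_m=1$. Hence exactly one edge $S_mR_m$ is missing. Call $m$ the *type* of $W$; type $m$ has probability $d_m$. A walk of type $m$ uses $R_mT_{m+1}$ and one arc at $S_m$. It uses no other edge leaving the ring.

We claim that $T_jT_{j+1}$ is used exactly when $m\ne j$. For $j=r$, this follows from the degree of $T_{r+1}$. Suppose it holds for $j$. In type $j$, the node $T_j$ has only one usable edge that is not an arc, so it uses at least one arc. The expected number of arcs at $T_j$ is $d_j$. Thus $T_j$ uses exactly one arc in type $j$ and none in the other types. If $j\ge2$, the degree of $T_j$ now gives the claim for $j-1$. So $W$ restricts to $F_m$ on the frame, and its only arc into the rail enters $T_m$.

For a line edge $e$, consider the set formed by the ring, the nodes $T_{m+1},\dots,T_{r+1}$, and the line nodes to the left of $e$. The walk crosses its boundary $W_e+W[e]$ times, and this number is at least 2. Its expectation is at most $x_e+y[e]=2$. Hence $W_e+W[e]=2$ always. Since every arc passes over some line edge, the expectation of $W$ on the arcs is exactly $y$.

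The same arcs pass over the two edges at a marker. At a marker in $B$, these two edges thus have equal multiplicity, which must be 1. So exactly one arc of $W$ passes over each marker in $B$.

It follows that the arcs of $W$ not contained in a cell form a chain from $S_m$ to $T_m$, each starting in the cell where the previous one ends. Since $D(u,v)\ge v_m-u_m$, their total cost is at least 0. Arcs within a cell cost 0. Taking expectations finishes the proof. □

## 4 Encoding a Function in the Backbones

Let $k\ge100$, and let $\beta$ be the least odd integer with $\beta\ge\log_2k$. Put
$$r=3\beta+1,\qquad h=k-9\beta-14 .$$
Then $r$ is even, $h\ge23$, and $h-4>k-9\log_2k-36$.

Take $h+9$ sites, called *anchors*, in the order
$$a,\ a_0,a_1,a_2,\ b_0,\dots,b_h,\ a'_0,a'_1,a'_2,\ a'.$$
For $1\le i\le h$, insert sites $(i,1),\dots,(i,N-1)$ between $b_{i-1}$ and $b_i$. The links between two consecutive anchors form a *region*. The region between $b_{i-1}$ and $b_i$ is region $i$, and its links are numbered $0,\dots,N-1$ from the left.

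There are $h+8$ regions, and
$$(3r+3)+(h+8)=k. \tag{2}$$
By lengthening a link, we can realize any number of nodes $n\ge3r+3+3(hN+8)$.

For $\gamma=0,1,2$, let $J_\gamma=\{m:2\le m\le r,\ m\equiv\gamma \bmod 3\}$. Each of these *blocks* has $\beta$ elements. Label the anchors by
$$\varphi(a)=\varphi(a')=0,\qquad \varphi(a_\gamma)=\mathbf 1_{J_\gamma},\qquad \varphi(a'_\gamma)=-\mathbf 1_{J_\gamma}.$$
The label $\varphi(b_j)$ vanishes outside $J_{j\bmod3}$. On that block it lists the $\beta$ binary digits of $j+1$, with 0 replaced by $-1$. Since $1\le j+1\le2^\beta-2$, both signs occur.

Coordinate 1 of every label is 0, and consecutive anchors have different labels. For $i\le j$, we have
$$D(\varphi(b_i),\varphi(b_j))=\begin{cases}0& \text{if } i=j,\\ 2&\text{if } i<j \text{ and } i\equiv j \pmod 3,\\ 1&\text{otherwise.}\end{cases} \tag{3}$$
The middle case uses the highest digit in which $i+1$ and $j+1$ differ.

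An *anchor arc* is an arc all of whose sites are anchors. A plain path of anchor arcs is *tight* if it costs 0. So $S_m\to p\to T_m$ is always tight, and $S_m\to p\to q\to T_m$ is tight when $m$ maximizes $\varphi_m(q)-\varphi_m(p)$. Every anchor arc lies on a tight path.

**Theorem 6** *Every flow of cost 0 on the anchor arcs is in the span of the tight paths.*

**Proof:** Let $c$ be a linear function on the anchor arcs that vanishes on the tight paths. We show that $c$ is a multiple of $\sigma$ on flows.

Put $\psi_m(p)=c(S_m\to p)$. Then $c(p\to T_m)=-\psi_m(p)$. For $p<q$, the difference $\psi(q)-\psi(p)$ equals $c(p\to q)$ on every coordinate that maximizes $\varphi(q)-\varphi(p)$. In particular, it is constant on these coordinates. By adding multiples of the balance and conservation equations to $c$, we may assume that $\psi(a)=0$ and that $\psi_1(p)=0$ for all $p$.

The pair $(a,a')$ gives $\psi(a')=0$. The pairs $(a,a_\gamma)$ and $(a_\gamma,a')$ give $\psi(a_\gamma)=\lambda_\gamma\mathbf 1_{J_\gamma}$ for some $\lambda_\gamma$. Similarly, $\psi(a'_\gamma)=-\mu_\gamma\mathbf 1_{J_\gamma}$ for some $\mu_\gamma$.

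Let $j\equiv\gamma\pmod3$. The pair $(a_\gamma,b_j)$ shows that $\psi(b_j)$ is 0 outside $J_\gamma$ and is $\lambda_\gamma$ where $\varphi(b_j)$ is $+1$. The pair $(b_j,a'_\gamma)$ shows that it is $-\mu_\gamma$ where $\varphi(b_j)$ is $-1$.

Finally, for $\gamma\ne\gamma'$ choose $i<j$ with $i\equiv\gamma$ and $j\equiv\gamma'$. The maximizing coordinates for $(b_i,b_j)$ are the negative ones of $\varphi(b_i)$ and the positive ones of $\varphi(b_j)$. Hence $\mu_\gamma=\lambda_{\gamma'}$. All six numbers are therefore equal to a single $\lambda$. Thus $\psi=\lambda\varphi$ and $c=\lambda\sigma$. □

Let $t\in\{0,\dots,N-1\}^h$. Extend the labeling by giving site $(i,p)$ the label of $b_{i-1}$ if $p\le t_i$, and the label of $b_i$ otherwise. Denote the resulting cost by $\sigma_t$.

We use the usual threshold variables for ordered values (see [9]): $\xi_{ip}=1$ if $p\le t_i$, and $\xi_{ip}=0$ otherwise. For $i<j$, define
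$$\kappa_{ij}=\begin{cases}1&\text{if } j=i+1,\\2&\text{if } j\equiv i\pmod 3,\\-1&\text{otherwise.}\end{cases}$$
A function $f(t)$ is *admissible* if it is an affine function of $\xi$ plus a nonnegative combination of the terms $\kappa_{ij}\xi_{ip}\xi_{jq}$ with $i<j$.

**Theorem 7** *Given an admissible $f$ with rational coefficients, one can construct in polynomial time a flow $y\ge0$ with $\sigma_t(y)=f(t)$ for all $t$. The point $x_f=X(y)/|y|$ lies in $Q(k-1,n)$. It lies in $Q(k,n)$ if and only if $f(t)\ge0$ for all $t$.*

**Proof:** Let $P(p,q)$ be the plain path $S_1\to p\to q\to T_1$. Its cost is $D(\varphi(p),\varphi(q))$, which lies in $[0,2]$. We use three kinds of such paths.

(i) For $i<j$, the cost of $P((i,p),(j,q))$ is $\kappa_{ij}\xi_{ip}\xi_{jq}$ plus an affine function of $\xi$. Indeed, write $D_{ij}$ for the value in (3). The coefficient of the product is $D_{i-1,j-1}+D_{ij}-D_{i-1,j}-D_{i,j-1}$, which equals $\kappa_{ij}$.

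(ii) The cost of $P(a_\gamma,(i,p))$ is $\xi_{ip}$ if $\gamma\equiv i$, and $1-\xi_{ip}$ if $\gamma\equiv i-1 \pmod 3$.

(iii) The path $P_*=P(a,a_0)$ costs 1.

We can therefore choose weights $\omega_P\ge0$ on the paths of the first two kinds, and a real number $\theta$, such that $\sum_P\omega_P\sigma_t(P)+\theta=f(t)$ for all $t$.

Let $y_0$ be the sum of the tight paths, and let $A$ be the number of anchor arcs. Put $\Omega=1+|\theta|+\sum_P\omega_P$ and $\Lambda=3\Omega A!$, and define
$$y=\Lambda y_0+\sum_P\omega_PP+\theta P_* .$$
This is a nonnegative flow with $\sigma_t(y)=f(t)$.

For a given $t$, let $B(t)$ consist of the special nodes, a marker on link $t_i$ of each region $i$, and a marker in each of the other eight regions. It has $k$ nodes by (2). If $f(t)<0$, then $x_f$ violates $B(t)$ by Theorem 5.

Now let $B$ be any backbone with at most $k$ nodes.

*Case 1: $B$ omits a special node or misses a region.* We show that $y$ is $B$-good. A crossed pair costs
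$$\sigma(U(m,m';p,q))=(\varphi_m-\varphi_{m'})(p)-(\varphi_m-\varphi_{m'})(q).$$
Theorem 4 supplies a $B$-good crossed pair $U$ on anchors with $\sigma(U)\le-1$, as follows.

- If a region is missed, take its two anchors in the appropriate order, $m'=1$, and a coordinate $m$ in which their labels differ.
- In case (a), the indices $m,m'$ do not share a block. Take $a$ and a suitable $a_\gamma$, in the appropriate order.
- In case (b), take $q=a_1$. In case (c), take $p=a'_1$. Both choices work because $r\in J_1$.

If $\theta\ge0$, then $y$ is a nonnegative combination of plain paths. Otherwise, put $\mu=\theta/\sigma(U)$ and $z=\theta P_*-\mu U$. Then $0<\mu\le\Omega$, and $z$ is a flow of cost 0 on the anchor arcs with $\|z\|_\infty\le2\Omega$. By Theorems 3 and 6,
$$y=(\Lambda y_0+z)+\mu U+\sum_P\omega_PP$$
is $B$-good.

*Case 2: $B$ contains all special nodes and meets every region.* By (2), $B$ has exactly $k$ nodes, with one in each region. Let $t_i$ be the number of the link of region $i$ that meets $B$. We show that $y$ is $B$-good if $f(t)\ge0$.

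The cell of each site $p$ contains exactly one anchor $\bar p$. For each $P=P(p,q)$ in the sum, we define a $B$-good flow $G_P$ with $\sigma_t(G_P)=0$. If $\bar p=\bar q$, let $G_P=P$. Otherwise, choose $m$ maximizing $\varphi_m(\bar q)-\varphi_m(\bar p)$, and let $G_P$ be the sum of
$$\{S_1\to p,\ \bar p\to T_1\},\qquad \{S_m\to\bar p,\ p\to q,\ \bar q\to T_m\},\qquad \{S_1\to\bar q,\ q\to T_1\}.$$
The middle set is a route because its first and last arcs pass over no common edge. Each of the three routes costs 0 and passes exactly once over every link that meets $B$. So $G_P$ is $B$-good by Theorem 2. Moreover,
$$G_P-P=(S_m\to\bar p\to T_1)+(S_1\to\bar q\to T_m)$$
is a 0-1 flow on the anchor arcs.

Put $z=(\theta-f(t))P_*-\sum_P\omega_P(G_P-P)$. Then
$$y=(\Lambda y_0+z)+\sum_P\omega_PG_P+f(t)P_* .$$
Comparing costs gives $\sigma(z)=0$. Since $|\theta-f(t)|\le2\Omega$, we have $\|z\|_\infty\le3\Omega$. Theorems 3 and 6 again show that $y$ is $B$-good.

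Every backbone with fewer than $k$ nodes falls under Case 1. The subtour elimination constraints belong to $C(3)$. This proves the theorem. □

For fixed $k$, the construction takes $O(n^2)$ arithmetic operations. If the coefficients of $f$ are polynomially bounded integers, the entries of $x_f$ have $O(\log n)$ bits.

## 5 Lower Bounds for Formulations and Separation

We first remove the sign restrictions on $f$. Call
$$w(t)=\sum_{i<j}w_{ij}(t_i,t_j)$$
a *pairwise function*, and let $M$ bound all $|w_{ij}|$. Constants and functions of one $t_i$ can be included in this form. When $w$ is written in terms of $\xi$, the coefficient of $\xi_{ip}\xi_{jq}$ is a mixed second difference of $w_{ij}$. Its absolute value is at most $4M$.

Define four linear forms by
$$\ell_\gamma(t)=\sum_it_i-\sum_{i\equiv\gamma\ (\mathrm{mod}\ 3)}i^2t_i\quad(\gamma=0,1,2),\qquad \ell_3(t)=\sum_i i\,t_i .$$
The vector $\ell(t)$ takes at most $(2h^3N+1)^4$ values. For $s\in\mathbf Z^4$, let
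$$\Pi_s(t)=\sum_{\gamma=0}^2(\ell_\gamma(t)-s_\gamma)^2+2(\ell_3(t)-s_3)^2 .$$

For $i<j$, the coefficient of $t_it_j$ in $\Pi_s$ is $2(3-(j-i)^2)$, plus $2i^2j^2$ when $i\equiv j\pmod 3$. It has the sign of $\kappa_{ij}$ and absolute value at least 2. Also, $t_it_j=\sum_{p,q}\xi_{ip}\xi_{jq}$, and every function of a single $t_i$ is affine in $\xi$. Hence
$$f=w+2M\,\Pi_s \tag{4}$$
is admissible. It satisfies $f\ge w$, with equality where $\ell(t)=s$.

We can now bound the size of formulations. The proof uses the rectangle covering method of Yannakakis [14] on a unique disjointness matrix, as in [8, 10, 13]. To obtain the full exponent, we combine sunflowers with a random set, in the manner of Razborov [12].

A *sunflower* is a family of sets whose pairwise intersections all equal one *core*. Its *petals* are its sets with the core removed. Erdős and Rado [6] proved that any family of more than $h!(\pi-1)^h$ sets of size $h$ contains a sunflower with $\pi$ petals.

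**Theorem 8** *For fixed $k\ge100$, every extended formulation of $Q(k,n)$ has $\Omega(n^{h-4}/\log^hn)$ inequalities. For large $n$, this exceeds $n^{k-9\log_2k-36}$.*

**Proof:** Choose $N=\Theta(n)$. Let $Q'$ be the intersection of $Q(k,n)$ with the affine space $\{X(y): y\text{ a flow},\ |y|=1\}$. A formulation of $Q(k,n)$ with $I$ inequalities gives one of $Q'$ with $I$ inequalities. The entries of $y$ are coordinates of $X(y)$. By Theorem 5, each inequality $\sigma_t(y)\ge0$ is valid for $Q'$.

Choose $s$ so that $\mathcal T=\{t:\ell(t)=s\}$ has $\Omega(N^{h-4})$ elements. Regard $t$ as the set of $h$ pairs $(i,t_i)$. For each set $Z\subseteq\{1,\dots,h\}\times\{0,\dots,N-1\}$, consider
$$w_Z(t)=(|t\cap Z|-1)^2 .$$
This is a nonnegative pairwise function. By (4) and Theorem 7, it gives a point of $Q'$. For $t\in\mathcal T$, the slack of inequality $t$ at this point is a positive multiple of $w_Z(t)$.

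By Farkas' lemma, the slack of a valid inequality is a nonnegative combination of the constant 1 and the $I$ slacks of the formulation. So the pairs $(t,Z)$ with $t\in\mathcal T$ and $w_Z(t)>0$ are covered by $I+1$ rectangles, none of which contains a pair with $|t\cap Z|=1$.

Let $\pi=\lceil 2^hh\ln(2N)\rceil$, and suppose that $I+1<|\mathcal T|/(h!\,\pi^h)$. In each rectangle, at most $h!\,\pi^h$ rows belong to no sunflower of $\pi$ rows of that rectangle. Hence some $t\in\mathcal T$ belongs to such a sunflower in every rectangle of which it is a row.

Fix one of these rectangles and its sunflower. A column $Z$ of the rectangle that is disjoint from $t$ misses the core. It therefore meets no petal in exactly one element. The petals are disjoint, nonempty, and of size at most $h$. So a uniformly random $Z$ meets no petal in exactly one element with probability at most
$$(1-2^{-h})^\pi\le(2N)^{-h}.$$

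A random $Z$ is disjoint from $t$ with probability $2^{-h}$, and every such pair $(t,Z)$ is covered. Thus $2^{-h}\le(I+1)(2N)^{-h}$. This contradicts $I+1<N^h$. We conclude that $I+1\ge|\mathcal T|/(h!\,\pi^h)$. □

Next we consider arbitrary separation algorithms. We use the theorem of Chen, Huang, Kanj and Xia [5]: under the Exponential Time Hypothesis (ETH), no algorithm decides whether an $N$ node graph has an $h$-clique in time $g(h)N^{o(h)}$, for any computable $g$.

**Theorem 9** *Consider the problem of deciding whether a given point of $Q(k-1,n)$ violates $C(k)$.*

*(a) Fix $k\ge100$ and $\alpha\ge2$. Suppose the problem can be solved in time $O(n^\alpha)$ for points with entries of $O(\log n)$ bits. Then the minimum weight of an $h$-clique in an $N$ node graph with polynomially bounded integer edge weights can be found in time $O(N^{\alpha+4}\log N)$.*

*(b) Let $k$ be part of the input, and let $L$ be the input length. The problem has no polynomial algorithm unless P = NP. It has no algorithm with running time $g(k)L^{O(1)}$ unless FPT = W[1], and none with running time $g(k)L^{o(k)}$ unless ETH fails.*

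**Proof:** Number the nodes of the graph $0,\dots,N-1$. Let $w_{ij}(u,v)$ be the weight of the edge $uv$, or a large penalty if there is no such edge. Subtract a threshold from $w_{12}$. A clique lighter than the threshold exists exactly when $w(t)<0$ for some $t$.

This happens exactly when one of the $O(N^4)$ functions (4) takes a negative value. By Theorem 7, each of them can be tested by one call to the algorithm, with $n=O(N)$. Binary search on the threshold proves (a).

The reduction is also polynomial when $k$ varies. To look for a clique of size $h'$, choose the least $k\ge100$ with $h\ge h'$, and add $h-h'$ nodes adjacent to all others. Since $k=O(h')$, part (b) follows from the corresponding results for the clique problem. □

Thus any exponent below $k-9\log_2k-36$ for exact separation would beat exhaustive search for weighted cliques by a polynomial factor.

## 6 Allowing Larger Backbones

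One might hope for a fast method that finds a somewhat larger violated backbone whenever a small one exists. We rule this out under randomized Gap-ETH. This hypothesis says that, for some $\varepsilon,\delta>0$, no randomized algorithm running in time $O(2^{\delta \nu})$ distinguishes satisfiable 3-SAT formulas with $\nu$ variables and $O(\nu)$ clauses from those in which less than a $1-\varepsilon$ fraction of the clauses can be satisfied.

We use the following consequence of the densest subgraph theorem of Chalermsook et al. [4]. Under this hypothesis, for every constant $\varepsilon>0$, no algorithm with running time $g(h)N^{O(1)}$ distinguishes graphs with an $h$-clique from graphs in which every $h$ nodes span at most $\varepsilon\binom h2$ edges.

**Theorem 10** *Assume randomized Gap-ETH, and let $K\ge1$ be a fixed integer. No algorithm with running time $g(k)L^{O(1)}$ distinguishes the points of the subtour relaxation that violate $C(k)$ from those that satisfy $C(Kk)$.*

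**Proof:** In this proof, $h\ge9$ is the clique size, $k=2h+9$, and $\varepsilon=1/(4K)$. Repeatedly delete nodes of degree less than $h-1$ from the given graph $G$. If nothing remains, there is no $h$-clique. Otherwise, number the nodes $1,\dots,N$ and put $\eta_p=\deg p-(h-2)>0$.

Use the construction of Section 3 with $r=2$ and sites $1,1',2,2',\dots,N,N'$. Write $P_m(p,q)$ for $S_m\to p\to q\to T_m$, and put $U_p=U(1,2;p,p')$. Let $\mathcal P$ consist of all paths $S_m\to p\to T_m$ and all paths $P_m(p',q')$ on primed sites. With $y_0$ and $A$ as in Theorem 3, let $\Lambda=4N\cdot A!$ and
$$y=\Lambda y_0+\sum_{pq\in E(G),\ p<q}\bigl(P_1(p,q)+P_2(p,q)\bigr)+\sum_p\eta_pU_p .$$
Our point is $x=X(y)/|y|$.

Suppose $H$ is an $h$-clique. The nine special nodes and at most $2h$ markers make each site of $H$ a cell. Label these sites $(0,1)$ and all other sites $(0,0)$. Then $y_0$ costs 0, each edge of $\delta_G(H)$ contributes 1, the other edges contribute 0, and $U_p$ costs $-1$ for $p\in H$ and 0 otherwise. Hence
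$$\sigma(y)=|\delta_G(H)|-\sum_{p\in H}\eta_p=-h.$$
By Theorem 5, $x$ violates $C(k)$.

Now let $B$ be any backbone, and let $H$ be the set of nodes $p$ whose link to $p'$ meets $B$. We claim that $y$ is $B$-good if every subgraph of $G[H]$ has average degree at most $h-2$.

This condition says that $\sum_{p\in H'}\eta_p\le|\delta_G(H')|$ for all $H'\subseteq H$. By the max-flow min-cut theorem, there is a signed flow $u_{pq}\in[-1,1]$ on the edges of $G$, oriented from $p$ to $q>p$, whose net outflow at each $p\in H$ is $\eta_p$. Let $\eta'_p$ be $\eta_p$ minus the net outflow at $p$. Then $\eta'$ vanishes on $H$, and $|\eta'_p|\le2N$.

Work modulo the span of $\mathcal P$, and write $v_p=(S_1\to p\to T_2)$. For all sites $p<q$,
$$(S_2\to p\to T_1)\equiv-v_p,\qquad P_1(p,q)-P_2(p,q)\equiv v_p-v_q .$$
In particular, all the $v_{p'}$ are congruent. It follows that $P_1(p,q)-P_2(p,q)\equiv U_p-U_q$ for unprimed $p<q$, and that $U(1,2;p',p)\equiv-U_p$. So $y$ is congruent to
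$$y'=\sum_{pq}\bigl((1+u_{pq})P_1(p,q)+(1-u_{pq})P_2(p,q)\bigr)+\sum_{p\notin H}|\eta'_p|\,\tilde U_p,$$
where $\tilde U_p$ is $U_p$ if $\eta'_p\ge0$ and $U(1,2;p',p)$ otherwise.

The vector $y'$ is $B$-good by Theorems 2 and 4. The entries of $y'$ and of $y-\Lambda y_0$ lie in $[0,4N]$. So $y-y'$ is $B$-good by Theorem 3, which proves the claim.

The claim always applies when $|B|=3$, so $x$ is in the subtour relaxation. Finally, suppose every $h$ nodes of $G$ span at most $\varepsilon\binom h2$ edges, and let $|B|\le Kk$. A subgraph with fewer than $h$ nodes has average degree at most $h-2$. By averaging, a subgraph with between $h$ and $Kk$ nodes has average degree at most $\varepsilon Kk=(2h+9)/4\le h-2$. Hence $x$ satisfies $C(Kk)$. □

## 7 Conclusion

Listing all backbones gives a formulation of Carr's relaxation whose exponent is optimal to within $O(\log k)$. Exact separation is at least as hard as finding light cliques of nearly $k$ nodes. Several questions remain.

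The loss of $O(\log k)$ comes from the frame, which must carry enough commodities to make every two regions interact. We do not know whether it can be reduced to a constant. Our bounds are asymptotic and say nothing about the backbones of up to 39 nodes tried in [2].

We have not shown that our hard points are extreme points of the subtour relaxation, and the violations they exhibit are small. Our results therefore leave room for methods that look only for large violations.

Finally, the points we construct in $Q(k,n)$ need not be convex combinations of Hamilton cycles. It would be interesting to know whether a relaxation stronger than $Q(k,n)$ can have a much smaller formulation or a much faster separation algorithm.
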